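# ON THE NUMBER OF DEVIATION POINTS IN THE DIRECT AND INVERSE PROBLEM OF V. A. MARKOV IN THE COMPLEX DOMAIN

Claude

*Autonomous unpublished manuscript*

**Abstract.** In complex Chebyshev approximation under linear constraints that leave $m$ free parameters, the least deviation is determined by at most $2m+1$ points. We study the worst-case factor $C(m,k)$ lost when only $k$ points are kept, $m+1\le k\le 2m+1$. If $2m+1-k=o(m)$, then $C(m,k)=1+(1+o(1))(2m+1-k)/(4m)$. If a skew Hadamard matrix of order $2m+2$ exists, then $C(m,2m)=\sqrt{(2m+2)/(2m+1)}$. Throughout the range, $C(m,k)$ lies between constant multiples of the powers $0.135$ and $15/32$ of $m/(k-m)$; the exact power is not determined. The worst case is approached by constrained algebraic polynomials least deviating from zero in a disc.

**1.** Let $G$ be a compact Hausdorff space, and let $f,\varphi_0,\dots,\varphi_n$ be continuous complex functions on $G$, with the $\varphi_j$ linearly independent. A polynomial $F=\sum a_j\varphi_j$ is **admissible** if it satisfies $p$ given independent relations

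$$\sum_{j=0}^n a_j\alpha_j^{(t)}=\alpha_t,\qquad t=1,\dots,p. \tag{1}$$

Differences of admissible polynomials form a space $V$ of dimension $m=n+1-p$. For $S\subset G$ put

$$\rho(S)=\inf_{F\text{ admissible}}\ \sup_{z\in S}|F(z)-f(z)|,\qquad \rho=\rho(G),\qquad \rho_k=\sup_{|S|\le k}\rho(S).$$

We assume that $m\ge1$ and $\rho>0$. The generalized problem of V. A. Markov ⁽¹⁾ asks for an admissible $F^*$ whose deviation on $G$ equals $\rho$.

The following criterion is known ⁽²⁻⁵⁾. An admissible $F^*$, with error $\delta=F^*-f$, is a solution if and only if there are $N\le 2m+1$ points $z_s$ of maximum of $|\delta|$ and numbers $\lambda_s>0$, $\sum\lambda_s=1$, such that

$$\sum_{s=1}^N\lambda_s\overline{\delta(z_s)}\,\psi(z_s)=0\qquad\text{for all }\psi\in V. \tag{2}$$

We call such a set $S=\{z_s\}$ a **Chebyshev subsystem**. It satisfies $\rho(S)=\rho$. The main theorem of Koromyslichenko (⁽⁵⁾, Theorem 2) expresses the criterion through signs of determinants, and yields a formula for $\rho$ on these points. In the real domain $m+1$ points suffice.

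In this paper the criterion is extended to subsystems of any size from $m+1$ to $2m+1$. Let $C(m,k)$ be the supremum of $\rho/\rho_k$ over all problems with the given $m$. The criterion gives $C(m,2m+1)=1$. We prove, in particular, that

$$1+\frac{2m+1-k}{4m+10\sqrt m}\ \le\ C(m,k)\ \le\ 1+\frac{2m+1-k}{4(k-m)},\qquad m+1\le k\le 2m+1. \tag{3}$$

For approximation by constants, the inequality $\rho\le(2/\sqrt3)\rho_2$ is Jung's theorem ⁽⁶⁾; see ⁽⁷⁾ for its extensions to containment in convex bodies. Discretization of the uniform norm gives $C(m,m+1)\le m+1$ ⁽⁸⁾, and a factor of order $\sqrt m$ for $k\ge(1+\varepsilon)m$ with fixed $\varepsilon>0$ ⁽⁹⁾. The removal of one point at a time by a least squares correction comes from the work on subset selection ⁽¹⁰⁻¹²⁾. By itself, that method leads to the factor $\sqrt{(m+1)/(k-m)}$. We halve its first-order term near $k=2m+1$, show that the resulting term is exact, and lower the exponent $1/2$.

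The notation is as follows. For $y\in\mathbb C^N$ put $\|y\|=\sum|y_s|$. A **flat** is a complex affine subspace $A\subset\mathbb C^N$ that does not contain $0$. Its space of directions is $U=A-A$. We write $\mu(A)$ for the least norm of a point of $A$, and $\mu_k(A)$ for the least norm of a point of $A$ with at most $k$ nonzero coordinates. By the Hahn–Banach theorem, for any $b^0,\dots,b^m\in\mathbb C^N$,

$$\min_{a}\max_s\Big|b^0_s+\sum_{\nu=1}^m a_\nu b_s^\nu\Big|=\frac1{\mu(A)},\qquad A=\Big\{y:\ \sum_s y_sb_s^0=1,\ \ \sum_s y_sb_s^\nu=0\ \ (1\le\nu\le m)\Big\}. \tag{4}$$

The right side is understood as $0$ if $A$ is empty.

**Lemma 1.** *If $g\in\mathbb C$ and $|g|\le1\le R$, then*

$$(R-|R-g|)^2\ge\Psi(g):=\tfrac18\left(|g|^2+2\operatorname{Re}g^2+\operatorname{Re}g^4\right).$$

*Proof.* Write $g=\tau e^{i\theta}$ and $c=\cos\theta$. Then

$$\Psi(g)=\tau^2\big[(1-\tau^2)\Psi_0+\tau^2\Psi_1\big],\qquad \Psi_0=\frac{4c^2-1}8,\quad \Psi_1=c^2\Big(c^2-\frac12\Big).$$

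If $|c|\le1/2$, then $\Psi(g)\le0$. If $c<-1/2$, then $|R-g|-R\ge\tau|c|$, while $\Psi_0,\Psi_1\le c^2$. It remains to treat $c>1/2$.

Put $\sigma=|1-e^{i\theta}|<1$ and $h=1-\sigma$. Then $2c-1=h(2-h)$ and $c\ge h$. The function $R-|R-g|$ is nondecreasing in $R$, and $|1-g|\le1-\tau h$. Hence

$$R-|R-g|\ge1-|1-g|=\tau H,\qquad H=\frac{2c-\tau}{1+|1-g|}\ge\frac{2c-\tau}{2-\tau h}\ge(1-\tau)c+\tau h.$$

The last step follows from the identity

$$2c-\tau-(2-\tau h)\big((1-\tau)c+\tau h\big)=\tau(1-\tau)h(c-h).$$

Since $c^2\ge\Psi_0$ and $2ch\ge c(2c-1)\ge2\Psi_0$, we get

$$H^2\ge(1-\tau)\big[(1-\tau)c^2+2\tau ch\big]+\tau^2h^2\ge(1-\tau^2)\Psi_0+\tau^2h^2.$$

It remains to show that $h^2\ge\Psi_1$, and we may assume $c^2>1/2$. Then $\sigma^2=2-2c<3/5$, so $c^2=(1-\sigma^2/2)^2\le1-17\sigma^2/20$. By the inequality of the means,

$$\sqrt{\Psi_1}\le\frac{c^2}3+\frac34\Big(c^2-\frac12\Big)\le\frac{17}{24}-\frac9{10}\sigma^2\le1-\sigma.$$

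The last inequality holds because $\frac9{10}\sigma^2-\sigma+\frac7{24}$ has negative discriminant. ∎

**Lemma 2.** *Let $A\subset\mathbb C^N$ be a flat of codimension at most $m+1$, and let $r=N-m-1\ge1$. Then*

$$\frac{\mu_{N-1}(A)}{\mu(A)}\le\min\left\{\sqrt{\Big(1-\frac1N\Big)\Big(1+\frac1r\Big)},\ \ 1+\frac{15}{32r}\right\}.$$

*Proof.* Both entries exceed $1$. We may therefore assume that a point $x\in A$ of least norm has no zero coordinate. Put $\lambda_s=|x_s|/\|x\|$, and choose an $r$-dimensional space $E$ of vectors $u$ with $(x_su_s)_s\in U$. The function $\zeta\mapsto\sum\lambda_s|1+\zeta u_s|$ has a minimum at $\zeta=0$. Thus $\sum\lambda_su_s=0$ for $u\in E$.

Let $e_1,\dots,e_r$ be a basis of $E$ orthonormal with respect to the weights $\lambda_s$. Put $K_{ts}=\sum_\nu e_\nu(t)\overline{e_\nu(s)}$ and $\kappa_s=K_{ss}$. Then

$$\sum_t\lambda_tK_{ts}=0,\qquad\sum_t\lambda_t|K_{ts}|^2=\kappa_s,\qquad\sum_s\lambda_s\kappa_s=r. \tag{5}$$

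If $\kappa_s>0$, the vector with coordinates $x_t(1-K_{ts}/\kappa_s)$ belongs to $A$ and vanishes at $t=s$. Its norm is $Q_s\|x\|$, where

$$Q_s=\sum_t\lambda_t\,|1-K_{ts}/\kappa_s|.$$

*First estimate.* Apply Cauchy's inequality to the terms with $t\ne s$. By (5),

$$Q_s^2\le(1-\lambda_s)(1+1/\kappa_s).$$

Put $b=(1-1/N)(1+1/r)-1=m/(Nr)$. Suppose that $Q_s^2>1+b$ whenever $\kappa_s>0$. Then $\kappa_s<(1-\lambda_s)/(b+\lambda_s)$ for every $s$. The function $\lambda(1-\lambda)/(b+\lambda)$ is concave on $[0,1]$, so

$$r=\sum_s\lambda_s\kappa_s<\sum_s\frac{\lambda_s(1-\lambda_s)}{b+\lambda_s}\le\frac{1-1/N}{b+1/N}=r,$$

a contradiction.

*Second estimate.* Indices with $\kappa_s=0$ contribute nothing to the sums in (5), and we omit them below. The identity

$$|1-\zeta|=1-\operatorname{Re}\zeta+\tfrac12|\zeta|^2-\tfrac12(1-|1-\zeta|)^2$$

and (5) give

$$\sum_s\lambda_s\kappa_s^2(Q_s-1)=\frac r2-\frac12\sum_{s,t}\lambda_s\lambda_t\Delta_{st},\qquad\Delta_{st}=\big(\kappa_s-|\kappa_s-K_{ts}|\big)^2. \tag{6}$$

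The numbers $g_{ts}=K_{ts}/\sqrt{\kappa_s\kappa_t}$ form a Gram matrix of unit vectors. If $\kappa_s\ge\kappa_t$, Lemma 1 with $R=\sqrt{\kappa_s/\kappa_t}$ gives $\Delta_{st}\ge\kappa_s\kappa_t\Psi(g_{ts})$. Since $\Delta_{st}\ge0$ and $\Psi(\bar g)=\Psi(g)$, it follows that

$$\Delta_{st}+\Delta_{ts}\ge\kappa_s\kappa_t\Psi(g_{ts})\qquad\text{for all }s,t.$$

We now use positivity in the manner of ⁽¹³⁾. By Schur's product theorem, the matrices $(g_{ts}^2)$ and $(g_{ts}^4)$ are positive semidefinite. Therefore

$$\sum_{s,t}\lambda_s\lambda_t\Delta_{st}\ge\frac1{16}\sum_{s,t}\lambda_s\lambda_t|K_{ts}|^2=\frac r{16}.$$

Thus (6) is at most $15r/32$. Since $\sum\lambda_s\kappa_s^2\ge r^2$, some $s$ satisfies $Q_s\le1+15/(32r)$. ∎

**Theorem 1.** *Let $m+1\le k\le2m+1$, and put*

$$B(m,k)=\min\left\{\left(\frac{k(m+1)}{(2m+1)(k-m)}\right)^{1/2},\ \left(\frac{2m+1}{2k-2m-1}\right)^{15/32}\right\}. \tag{7}$$

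*From every Chebyshev subsystem one can select at most $k$ points $z_s$ and complex numbers $c_s$, with $\sum|c_s|=1$, such that*

$$\sum_sc_s\psi(z_s)=0\quad(\psi\in V),\qquad \sum_sc_s\big(F(z_s)-f(z_s)\big)\ge\frac{\rho}{B(m,k)} \tag{8}$$

*for every admissible $F$. The last sum is real and independent of $F$. In particular, $C(m,k)\le B(m,k)$.*

*Proof.* Let $z_1,\dots,z_N$ be the subsystem. Apply (4) with $b_s^0=\delta(z_s)$, taking for $b^1,\dots,b^m$ the values of a basis of $V$ at these points. We obtain a flat $A$ of codimension at most $m+1$ with $\mu(A)=1/\rho$.

If $N>k$, Lemma 2 provides a coordinate hyperplane containing a point of $A$ of controlled norm. The intersection of $A$ with that hyperplane is a flat in $\mathbb C^{N-1}$, again of codimension at most $m+1$. Repeat this until $k$ coordinates remain.

All factors in Lemma 2 exceed $1$, and $N\le2m+1$. Hence $\mu_k(A)/\mu(A)$ is bounded by the square root of

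$$\prod_{\nu=k+1}^{2m+1}\Big(1-\frac1\nu\Big)\prod_{r=k-m}^{m}\Big(1+\frac1r\Big)=\frac k{2m+1}\cdot\frac{m+1}{k-m},$$

and also by

$$\prod_{r=k-m}^m\Big(1+\frac{15}{32r}\Big)\le\prod_{r=k-m}^m\left(\frac{2r+1}{2r-1}\right)^{15/32}=\left(\frac{2m+1}{2k-2m-1}\right)^{15/32}.$$

Here we used $1/r\le\log\frac{2r+1}{2r-1}$. If $y$ attains $\mu_k(A)$, then $c=y/\|y\|$ satisfies (8). ∎

**Remark 1.** For $k=2m+1$ we have $B=1$. Then (8) with $F=F^*$ forces $c_s=|c_s|\overline{\delta(z_s)}/\rho$, and we recover (2). For general $k$, the square of the first entry in (7) equals

$$1+\frac{m(2m+1-k)}{(2m+1)(k-m)},$$

which gives the right inequality in (3). The second entry is the smaller one only when $m/(k-m)$ is very large.

**2.** We turn to an inverse problem: to choose the relations (1) so that the ratios $\rho/\rho_k$ are as large as those of a given flat.

**Theorem 2.** *Let $G$ be the closed unit disc, $\varphi_j(z)=z^j$ and $f\equiv0$. Let $A\subset\mathbb C^N$ be a flat of codimension $m+1$, and let $\varepsilon>0$. For every sufficiently large $n$ there are $n+1-m$ independent relations (1) under which*

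$$\rho/\rho_k\ge\mu_k(A)/\mu(A)-\varepsilon,\qquad m+1\le k\le2m+1.$$

*Proof.* Represent $A$ as in (4), with independent $b^0,\dots,b^m$, and put $\mathcal B=b^0+\operatorname{span}(b^1,\dots,b^m)$. Take distinct points $\zeta_1,\dots,\zeta_N$ on the unit circle and set

$$h_s(z)=\left(\frac{1+\bar\zeta_sz}2\right)^n.$$

Then $|h_s|\le1$ on $G$ and $h_s(\zeta_s)=1$. By compactness, there are numbers $\eta_n\to0$ such that at each $z\in G$ all but at most one of the $|h_s(z)|$ are at most $\eta_n$. Consequently $F_b=\sum b_sh_s$ satisfies

$$\max_G|F_b|\ge(1-N\eta_n)\max_s|b_s|.$$

For large $n$ the $h_s$ are therefore independent. The polynomials $F_b$, $b\in\mathcal B$, form an $m$-dimensional affine space, which is defined by $n+1-m$ independent relations. We take these as (1). By (4), $\rho\ge(1-N\eta_n)/\mu(A)$.

For every set $Z$ of at most $k$ indices, apply (4) to the coordinates in $Z$. This gives $b^Z\in\mathcal B$ with $\max_{s\in Z}|b_s^Z|\le1/\mu_k(A)$. Let $M$ bound the coordinates of these finitely many vectors.

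Given $k$ points of $G$, assign to each an index $s$ for which $|h_s|$ is largest there, and let $Z$ be the set of assigned indices. At these points $|F_{b^Z}|\le1/\mu_k(A)+NM\eta_n$. The same bound therefore holds for $\rho_k$. Letting $n\to\infty$ proves the theorem. ∎

Appending identically zero coordinates raises the codimension of a flat without changing $\mu$ or $\mu_k$. In the proof of Theorem 1 we have $\rho/\rho_k\le\mu_k(A)/\mu(A)$. Together with Theorem 2, this shows that

$$C(m,k)=\sup\{\mu_k(A)/\mu(A):\ \operatorname{codim}A\le m+1\}. \tag{9}$$

It also shows that $C(m,k)$ is unchanged if only the problems of Theorem 2 are allowed.

For $y\in A$, let $d(y)$ be the dimension of the space of those $u\in U$ that vanish wherever $y$ does. Call $y$ a **vertex** if $d(y)=0$. The next lemma uses the perturbation method of linear programming ⁽¹⁴⁾.

**Lemma 3.** *Let $A$ be a flat of codimension at most $m+1$, and let $m+1\le k\le 2m+1$. If $\|y\|\ge\Lambda\mu(A)$ for all $y\in A$ with $d(y)\le k-m-1$, then $C(m,k)\ge\Lambda$.*

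*Proof.* After appending zero coordinates, we may assume that $A\subset\mathbb C^N$ has codimension exactly $m+1$. Call a set $Z$ of indices free if the restriction $U\to\mathbb C^Z$ is onto. Choose $w\in\mathbb C^N$ such that $w|_Z\notin U|_Z$ for every $Z$ that is not free.

For each such $Z$, there is at most one $\varepsilon$ for which $A+\varepsilon w$ contains a point vanishing on $Z$. Hence, for all small $\varepsilon>0$, the set $A+\varepsilon w$ is a flat whose points have free zero sets. For each free $Z$, fix $u^Z\in U$ that agrees with $w$ on $Z$.

Let $y\in A+\varepsilon w$ have zero set $Z$, with $|Z|\ge N-k$. Then $y'=y-\varepsilon w+\varepsilon u^Z$ belongs to $A$ and vanishes on $Z$. Thus

$$d(y')\le\dim U-|Z|\le k-m-1,$$

and $\|y\|\ge\Lambda\mu(A)-O(\varepsilon)$ uniformly in $y$. Since $\mu(A+\varepsilon w)\le\mu(A)+O(\varepsilon)$, the assertion follows from (9). ∎

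**Theorem 3.** *Let $m+1\le k\le2m$.*

*a) If a skew Hadamard matrix of order $2m+2$ exists, then*

$$C(m,2m)=\sqrt{\frac{2m+2}{2m+1}}.$$

*b) $C(m,k)\ge1+\dfrac{2m+1-k}{4m+10\sqrt m}$.*

*c) $C(m,k)\ge\sqrt{2m/k}$.*

*d) $C(m,k)\ge\dfrac13\left(\dfrac{m+1}{k-m}\right)^\beta$, where $\beta=\log_4\dfrac{1+\sqrt2}2=0.1357\ldots$*

*Proof.* a) The upper bound is Theorem 1. Put $N=2m+1$, and let $J$ be the $N\times N$ matrix of ones. The core of a normalized skew Hadamard matrix is a skew-symmetric $N\times N$ matrix $T$ with entries $\pm1$ off the diagonal, such that $T\mathbf1=0$ and $T^2=J-NI$. Consider the matrix

$$P=\frac12\left(I-\frac JN-\frac{iT}{\sqrt N}\right),$$

which is known from the theory of equiangular frames ⁽¹⁵⁾. It is an orthogonal projection of rank $m$, with $P\mathbf1=0$ and $P^{\mathsf T}P=0$.

The flat $A=\mathbf1+\operatorname{range}P$ has codimension $m+1$. For any $w,y\in A$ we have $\sum w_ty_t=N$. Taking $w=\mathbf 1$ shows that $\mu(A)=N$.

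Suppose that $y_s=0$, and let $w$ be $\mathbf1$ plus $2N/(N+1)$ times the $s$-th column of $P$. For $t\ne s$,

$$w_t=\frac{N\pm i\sqrt N}{N+1},\qquad|w_t|=\sqrt{\frac N{N+1}}.$$

Hence $\|y\|\ge N\sqrt{(N+1)/N}$, and (9) gives the lower bound.

b) Put $l=2m+1-k$, $\omega=e^{i\pi/6}$ and $c=1+\sqrt{2m+1}$. Let $A\subset\mathbb C^{2m+1}$ consist of the vectors with coordinates

$$\omega+t_\nu,\quad\bar\omega+t_\nu\quad(\nu=1,\dots,m),\qquad\sqrt3\Big(c-\sum_\nu t_\nu\Big),$$

where $t\in\mathbb C^m$. This is a flat of codimension $m+1$. The function

$$e(t)=|\omega+t|+|\bar\omega+t|-2-\sqrt3\operatorname{Re}t$$

is convex, nonnegative and invariant under conjugation. Also $e(0)=0$ and $e(-\omega)=e(-\bar\omega)=1/2$. Bounding the modulus of the last coordinate below by its real part, we obtain

$$\|y\|\ge2m+\sqrt3\,c+\sum_\nu e(t_\nu),$$

with equality at $t=0$. Thus $\mu(A)=2m+\sqrt3\,c$.

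Let $y$ have at least $l$ zero coordinates. We claim that $\sum e(t_\nu)\ge l/2$. No pair $\omega+t_\nu,\ \bar\omega+t_\nu$ contains two zeros, so the claim is clear if the last coordinate is nonzero.

If the last coordinate vanishes, select $l-1$ indices with $t_\nu\in\{-\omega,-\bar\omega\}$. The real parts of the other $t_\nu$ have sum at least $c$. Now $e(t)\ge e(\operatorname{Re}t)$, and $e$ is nondecreasing on $[0,\infty)$. By convexity and $e(0)=0$, the other indices therefore contribute at least $m\,e(c/m)$. For $\xi\ge0$,

$$e(\xi)=\frac{\xi^2}{2\sqrt{1+\sqrt3\xi+\xi^2}+2+\sqrt3\xi}\ge\frac{\xi^2}{4+4\xi}.$$

Thus $m\,e(c/m)\ge c^2/(4m+4c)=1/2$, which proves the claim. It follows that

$$\frac{\mu_k(A)}{\mu(A)}\ge1+\frac l{4m+2\sqrt3\,c},$$

and $2\sqrt3\,c\le10\sqrt m$.

c) Put $\sigma=\sqrt{m/(2k)}$, $\tau=\sqrt{1-\sigma^2}$ and $q=k-m$. Let $A\subset\mathbb C^{2m}$ consist of the vectors with coordinates $t_\nu\pm i\sigma$, $\nu=1,\dots,m$, subject to $\sum t_\nu=m\tau$. Its codimension is $m+1$. The choice $t_\nu=\tau$ shows that $\mu(A)\le2m$.

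If $y\in A$ has at most $k$ nonzero coordinates, select $2m-k$ indices with $t_\nu=\pm i\sigma$. Each contributes $2\sigma$ to $\|y\|$. The real parts of the other $q$ numbers $t_\nu$ sum to $m\tau$. By the triangle inequality, their contribution is at least

$$2\sum\sqrt{(\operatorname{Re}t_\nu)^2+\sigma^2}\ge2\sqrt{m^2\tau^2+q^2\sigma^2}=2k\sigma.$$

Hence $\|y\|\ge4m\sigma=2m\sqrt{2m/k}$.

d) We start from a square, a case of the regular polygon example in the problem on Steiner stars ⁽¹⁶⁾. Put

$$A_1=\left\{\tfrac14(1-ti^s)_{s=0}^3:\ t\in\mathbb C\right\}.$$

Its vertices correspond to $t^4=1$ and have norm $\gamma=(1+\sqrt2)/2$. Define $A_{L+1}$ as the set of quadruples $y=(y^0,\dots,y^3)$ of vectors in $\operatorname{span}A_L$ whose coordinate sums form a point $x=(x_0,\dots,x_3)$ of $A_1$. Then $A_L\subset\mathbb C^{4^L}$ contains the constant vector $4^{-L}\mathbf 1$, and all its points have coordinate sum $1$. Thus $\mu(A_L)=1$.

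Let $y$ be a vertex of $A_{L+1}$. If $x_s\ne0$, then $y^s/x_s$ is a vertex of $A_L$, since a direction of $A_L$ placed in block $s$ is a direction of $A_{L+1}$. Also, $x$ is a vertex of $A_1$. Otherwise all $x_s$ are nonzero, and $(i^sy^s/x_s)_s$ is a nonzero direction vanishing wherever $y$ does. By induction, every vertex of $A_L$ has norm at least $\gamma^L$.

Put $q=k-m$. If $m+1<8q$, the assertion is trivial, because $8^\beta=\gamma^{3/2}<3/2$. Otherwise take the largest $L\ge1$ with $2q\,4^L\le m+1$, and let $A$ be the Cartesian product of $2q-1$ copies of $A_L$. Its codimension is at most $m+1$, and $\mu(A)=2q-1$.

The quantity $d$ is additive over the factors. So a point with $d(y)\le q-1$ has at least $q$ components that are vertices, and its norm is at least $q\gamma^L$. Lemma 3 gives

$$C(m,k)\ge\frac{\gamma^L}2\ge\frac12\left(\frac{m+1}{8q}\right)^\beta\ge\frac13\left(\frac{m+1}q\right)^\beta.\qquad∎$$

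Part b) completes the proof of (3). By Paley's construction ⁽¹⁷⁾, part a) applies whenever $2m+1$ is a prime power congruent to $3$ modulo $4$. For $m=1$ it gives Jung's constant $2/\sqrt3$.

**Corollary 1.** *For $\varepsilon>0$, let $k(m,\varepsilon)$ be the least $k\ge m+1$ such that $\rho\le(1+\varepsilon)\rho_k$ in every problem with $m$ free parameters. Then*

$$\left\lfloor\frac{4\varepsilon(m+1)}{1+4\varepsilon}\right\rfloor\le2m+1-k(m,\varepsilon)\le\varepsilon\,(4m+10\sqrt m).$$

*In particular, $k(m,\varepsilon)=2m+1-(4+o(1))\varepsilon m$ as $\varepsilon\to0$ and $\varepsilon m\to\infty$.*

This follows by solving the two inequalities in (3) for $2m+1-k$. Theorems 1 and 3 also give the following.

**Corollary 2.** *Along any sequence of pairs with $m+1\le k\le2m+1$, the factor $C(m,k)$ tends to $1$ if and only if $(2m+1-k)/m\to0$. It remains bounded if and only if $m/(k-m)$ remains bounded.*

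**Remark 2.** The estimates are asymptotically exact when $2m+1-k=o(m)$. For a fixed ratio $k/m\in(1,2)$ a gap remains. For example, if $k=3m/2$ and $m$ is large, Theorem 3c) and Theorem 1 place $C(m,k)$ between $1.154$ and $1.225$. When $m/(k-m)\to\infty$, Theorem 1 excludes the least squares exponent $1/2$, but the true order of growth between the exponents $\beta$ and $15/32$ is left open.
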